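# The Cost of Tightening Aggregation Bounds in Stochastic Production Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:**

Birge bounded the value of a single-product, multi-stage stochastic production problem by solving an aggregate problem and correcting its value with bounds on the optimal variables. We ask how much work is needed to tighten such bounds when demands are independent and finitely supported. Let $M$ measure the total size of the demands, capacities and production requirement, and let $N$ be the number of distinct subset sums of the capacities. Up to factors polynomial in the input length, an exact aggregation of cumulative production solves the problem in time $NM$ when the quantities are integers. For rational data, it confines the first production decision to an interval of length $\varepsilon M$ in time $\varepsilon^{-1}\min\{N,\varepsilon^{-1}\}$. Under the Strong Exponential Time Hypothesis, with costs allowed to vary over time, the exponents in both running times are optimal. The same construction shows that deciding whether to produce in the first period is PSPACE-complete.

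## 1. Introduction

Production planning with random demand, overtime and lower bounds on cumulative production leads to a stochastic linear program whose size is exponential in the number of periods. Birge [3] applied the aggregation method of Zipkin [15] to this program, merging both outcomes and periods, and obtained an interval for its optimal value. In his example the interval is $[-490695,-247084]$. He attributed its width to a weak bound on optimal production, and proposed better variable bounds and less extreme aggregations as remedies. More general aggregation bounds were later given by Birge [4], Wright [14] and Kuhn [12].

Some limits on these remedies are known. Halman et al. [9] proved that single-item stochastic inventory control is #P-hard and gave a fully polynomial approximation scheme. Their model has one state variable, whereas the cumulative requirement in [3] adds a second. Chen, Dawande and Janakiraman [5] gave a pseudo-polynomial additive scheme for $L^\natural$-convex problems of fixed dimension. Halman and Nannicini [10] excluded approximation schemes for two-dimensional convex problems with costs given by oracles. Dyer and Stougie [6] proved PSPACE-hardness for multi-stage programs in which decisions affect probabilities. These results do not determine what the second state variable costs in the explicit linear model of [3].

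In this paper we determine that cost for independent, finitely supported demands, assuming the Strong Exponential Time Hypothesis (SETH). The answer depends on the number of distinct sums of capacities. With stationary capacity, which is assumed in [3] to simplify the formulas, a bound of relative width $\varepsilon$ on the first production decision costs about $\varepsilon^{-1}$. With arbitrary capacities it costs about $\varepsilon^{-2}$, and every rational exponent in between occurs. The lower bounds use time-varying costs. They apply to every algorithm, whether or not it aggregates.

Section 2 derives a recursion for the marginal value of production. Section 3 gives an exact aggregation and the resulting bounds. Section 4 proves the matching lower bounds and PSPACE-completeness. Section 5 presents an example and extensions.

## 2. Problem Definition and Marginal Values

We take problem (1) of [3] with zero initial stock, eliminate the overtime, inventory and back order variables, and absorb the discount factors into the costs. This gives

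$$-z^*=\min\ E\sum_{t=1}^T\big[c_tx_t+q_t(x_t-k_t)^++h_t(y_t-D_t)^+\big] \tag{1}$$

subject to

$$y_t=y_{t-1}+x_t,\qquad y_t\ge b_t,\qquad x_t\ge0,\qquad t=1,\dots,T,$$

where $y_0=0$ and $D_t=d_1+\dots+d_t$. Production $x_t$ may depend on the demands $d_1,\dots,d_t$. The regular capacity is $k_t$, and the cumulative requirement is $b_t$. The coefficients $c_t,q_t,h_t$ are the net production cost, overtime premium and holding cost.

All data are rational, and all except the $c_t$ are nonnegative. The demands are independent, and each is given by a list of values and probabilities. Since $d_1$ is observed before $x_1$ is chosen, we take it to be constant. With $H_t=\sum_{j\ge t}h_j$, we assume $c_t+q_t+H_t\ge0$ for all $t$. Otherwise (1) is unbounded.

Let $\mathcal K$ be the set of all subset sums of $k_1,\dots,k_T$, and put

$$N=|\mathcal K|,\qquad M=\sum_t d_t^{\max}+\sum_tk_t+\max_tb_t,\qquad C=\sum_t(|c_t|+q_t+h_t).$$

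We assume $M>0$. An instance is *integral* if its demands, capacities and requirements are integers. The least optimal first decision is denoted by $x_1^*$. The symbol $\mathrm{poly}$ denotes a polynomial in the binary length of the input, including any accuracy parameter.

The dynamic program for (1) starts from $V_{T+1}=0$ and sets

$$
\begin{aligned}
U_t(y,D)&=h_t(y-D)^++V_{t+1}(y,D)\quad\text{if }y\ge b_t,\text{ and }+\infty\text{ otherwise},\\
W_t(y,D)&=\min_{x\ge0}\{c_tx+q_t(x-k_t)^++U_t(y+x,D)\},\\
V_t(y,D)&=E\,W_t(y,D+d_t).
\end{aligned}
$$

Then $z^*=-V_1(0,0)$. The *marginal values* $u_t,w_t,v_t$ are the negatives of the right derivatives of $U_t,W_t,V_t$ in $y$, with $u_t=+\infty$ for $y<b_t$. The next lemma is the marginal form of the familiar two-level ordering rule for piecewise linear convex costs (compare [11]).

**Lemma 1:** The functions $U_t,W_t,V_t$ are convex in $y$, and

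$$u_t(y,D)=v_{t+1}(y,D)-h_t1[y\ge D]\qquad(y\ge b_t), \tag{2}$$

$$w_t(y,D)=\min\big\{u_t(y,D),\ c_t+q_t,\ \max\{c_t,u_t(y+k_t,D)\}\big\}, \tag{3}$$

$$v_t(y,D)=E\,w_t(y,D+d_t). \tag{4}$$

The least optimal production at $(y,D)$ is the least $x\ge0$ satisfying

$$u_t(y+x,D)\le c_t+q_t1[x\ge k_t]. \tag{5}$$

It is at most $M$ in every reachable state.

**Proof:** We use backward induction. The function $U_t$ is convex in $y$, so $u_t$ is nonincreasing and right-continuous in $y$. Equation (2) is immediate.

Since $w_j\le u_j$ for $j>t$, we have $u_t(y,D)\le-H_t\le c_t+q_t$ whenever $y\ge\max_jb_j$ and $y\ge D+\sum_{j>t}d_j^{\max}$. Condition (5) says that the minimand defining $W_t$ is finite and has nonnegative right derivative. Hence the minimum is attained as stated, and $x=M$ satisfies (5) in reachable states. The function $W_t$ is finite, and it is convex in $y$ as a partial minimum of a convex function.

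Let $Y'\le Y''\le+\infty$ be the first points at which $u_t(\cdot,D)$ is at most $c_t+q_t$ and at most $c_t$, respectively. There are four cases.

| Range of $y$ | Optimal $y+x$ | $w_t(y,D)$ |
|---|---|---|
| $y\ge Y''$ | $y$ | $u_t(y,D)$ |
| $Y''-k_t\le y<Y''$ | $Y''$ | $c_t$ |
| $Y'-k_t\le y<Y''-k_t$ | $y+k_t$ | $u_t(y+k_t,D)$ |
| $y<Y'-k_t$ | $Y'$ | $c_t+q_t$ |

Each agrees with (3). Taking expectations gives (4) and the convexity of $V_t$. ∎

Induction on (2)–(4) also shows that each marginal value is nondecreasing in $D$, and does not increase when $y$ and $D$ increase by the same amount. Therefore

$$w_t(y+\delta,D')\le w_t(y,D)\qquad\text{if }|D'-D|\le\delta, \tag{6}$$

and the same holds for $u_t$ and $v_t$. This is the bounded sensitivity associated with $L^\natural$-convexity in Zipkin [16].

## 3. Cumulative Production Aggregation

Write $i=y-D$ for net inventory. When (2)–(4) are expanded to the end of the horizon, the arguments $(y,D)$ enter only through the tests

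$$y+\kappa\ge b_j\qquad\text{and}\qquad i+\kappa\ge\sigma, \tag{7}$$

where $\kappa\in\mathcal K$ and $\sigma\in[0,M]$ is a sum of demand values.

The points $b_j-\kappa$ cut the line into at most $TN+1$ intervals, with each point assigned to the interval on its right. We call these intervals *classes*. By (7), every marginal value depends only on $i$ and the class of $y$. Cumulative production can thus be aggregated into classes without error.

This extends the two-regime structure found by Bassok and Anupindi [2] for uncapacitated purchase commitments. Sums of capacities play a related role in deterministic lot sizing (Florian and Klein [8]).

**Proposition 1:** For integral instances, $z^*$ and $x_1^*$ can be computed in each of the following ways:

(a) in time $NM\cdot\mathrm{poly}$;

(b) in time $N\cdot\mathrm{poly}$ with a #P oracle;

(c) in polynomial space.

**Proof:** By (7), for integer $D$ the marginal values are constant in $y$ on each interval $[j,j+1)$ with $j$ an integer. They are also unchanged when $i$ is truncated to $[-M-1,M]$ with $y$ held fixed. Every finite marginal value has absolute value at most $C$, and its denominator divides the product of the input denominators. It therefore has polynomial length.

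For (a), generate $\mathcal K$ one capacity at a time and sort the class boundaries. Tabulate (2)–(4) backward for one integer representative of each class and each integer $i\in[-M-1,M]$. There are $O(T^2NM)$ entries, each computed in polynomial time. Binary search in (5) gives $x_1^*$.

If production starts at $y=M$, all requirements hold and inventory is never negative, so the problem separates by period. Hence

$$-z^*=\sum_{t=1}^T\big[h_t(M-ED_t)+k_t\min\{0,c_t+H_t\}\big]+\sum_{y=0}^{M-1}v_1(y,0), \tag{8}$$

where the first sum is $V_1(M,0)$. This proves (a).

For (b), we store two thresholds for each period and class. They are the least integers $i\in[-M-1,M]$, if any, at which $u_t\le c_t$ and $u_t\le c_t+q_t$.

Suppose the thresholds are known for the periods after $t$. At any later state they identify which of the four cases in Lemma 1 applies. Each case gives either a constant or a single finite value of $u_j$. Thus a finite $u_t(y,D)$ is the expectation, over demand paths, of a rational number computable in polynomial time from the path and the stored thresholds. After clearing denominators and separating signs, two #P calls evaluate it. Binary search then gives the thresholds for period $t$.

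When all thresholds are known, (5) determines the optimal policy by binary search. Its expected cost is another counting computation. For each period, the binary searches for all classes can be carried out together: one oracle call returns all the required counts, concatenated in binary. This gives the stated time.

For (c), evaluate (2)–(4) by depth-first recursion and use (5) and (8). ∎

To obtain bounds for general data, we round the demands, capacities and requirements down to multiples of a common unit. Let $\hat z$ and $\hat x_1$ be the value and least optimal first decision of the rounded problem.

**Proposition 2:** For rational $\varepsilon\in(0,1]$, one can compute $\hat x_1$ and $\hat z$ satisfying

$$|x_1^*-\hat x_1|\le\tfrac12\varepsilon M,\qquad |z^*-\hat z|\le\tfrac12\varepsilon MC$$

in time $\varepsilon^{-1}\min\{N,\varepsilon^{-1}\}\cdot\mathrm{poly}$.

**Proof:** Use the unit $\delta=\varepsilon M/(4T)$. Mark either the original or the rounded instance with primes. Corresponding quantities in the two instances differ by at most $\delta$.

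Suppose that $\Delta\ge\delta$ and $v'_{t+1}(y+\Delta,D)\le v_{t+1}(y,D)$ for all $y,D$. By (2), then (3), and then (4) and (6),

$$
\begin{aligned}
u'_t(y+\Delta,D)&\le u_t(y,D),\\
w'_t(y+\Delta+\delta,D)&\le w_t(y,D),\\
v'_t(y+\Delta+2\delta,D)&\le v_t(y,D).
\end{aligned}
$$

Starting with $\Delta=\delta$ at $t=T$, and using (6) once more in period 1, we obtain

$$u'_1(y+2T\delta,d'_1)\le u_1(y,d_1).$$

Thus, if $x$ satisfies (5) in the first period of the unprimed instance, $x+2T\delta$ satisfies it in the primed instance. By symmetry, $|x_1^*-\hat x_1|\le2T\delta$.

Next, pair each demand with its rounded value. These pairs are independent across periods, so observing both members changes neither optimal value. A feasible policy for one instance becomes feasible for the other if $\delta$ more units are produced in period 1. Each overtime quantity increases by at most $2\delta$, and each inventory by at most $(T+1)\delta$. Hence $|z^*-\hat z|\le2T\delta C$.

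In units of $\delta$, the rounded instance is integral and has $\hat M\le4T/\varepsilon$. Each of its capacity sums is a multiple of $\delta$ in $[\kappa-T\delta,\kappa]$ for some $\kappa\in\mathcal K$. It therefore has at most $\min\{(T+1)N,\hat M+1\}$ capacity sums. Proposition 1(a) gives the running time. ∎

## 4. Limits on Aggregation Bounds

We call an integral instance *elementary* if:

- each demand is constant or takes two equally likely values;
- all cost coefficients lie in $[0,1]$;
- the only nonzero holding cost is $h_{T-1}$, and the only nonzero requirement is $b_T=b$.

We show that the marginal values of elementary instances can carry out computations on a two-dimensional array.

Write $\zeta=(r,s)\in\mathbb Z^2$, $\mathbf e=(0,1)$ and $\mathbf 1=(1,1)$. Vector inequalities are coordinatewise. Starting from

$$\chi(r,s)=1[r\ge0\text{ and }s\ge0],$$

we apply three kinds of operations to functions $f:\mathbb Z^2\to[0,1]$:

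$$
\begin{aligned}
\mathrm{Mix}(A):\quad&f(\zeta)\mapsto\tfrac12\big(f(\zeta)+f(\zeta+A\mathbf e)\big),\\
\mathrm{Split}(k):\quad&f(\zeta)\mapsto\min\big\{f(\zeta),\max\{\tfrac12,f(\zeta-k\mathbf 1)\}\big\},\\
\mathrm{Stretch}(\lambda,\mu):\quad&f(\zeta)\mapsto\min\Big\{1,\max\Big\{0,\frac{f(\zeta)-\lambda}{\mu-\lambda}\Big\}\Big\}.
\end{aligned}
$$

The sizes $A$ and $k$ are nonnegative integers, and $\lambda<\mu$ belong to $\{\frac14,\frac12,\frac34\}$. Every resulting function is nondecreasing in both coordinates. It equals 1 for $\zeta\ge\Lambda\mathbf 1$, where $\Lambda$ is the total size of the splits used.

Each operation can be performed by one production period. Random demand performs a mix, regular capacity performs a split, and a large capacity with overtime performs a stretch.

**Lemma 2:** Let $f$ be obtained from $\chi$ by $m$ operations, with total split size $\Lambda$. Let $\zeta_0\in\mathbb Z^2$, let $\theta\in(0,1)$ be rational, and let $K\ge2\Lambda+\|\zeta_0\|_\infty$ be a positive integer. An elementary instance with $T=m+4$ and the following properties can be constructed in polynomial time.

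(a) We have $N\le(T+1)(\Lambda+1)$ and $M\ge K$. Also, $M$ is at most $O(TK)$ plus the total mix size.

(b) If $f(\zeta_0)<\theta$, the only optimal first decision is 0, and raising $c_1$ to 1 leaves $z^*$ unchanged.

(c) If $f(\zeta_0)>\theta$, every optimal first decision is at least 1, and raising $c_1$ to 1 lowers $z^*$ by at least $4^{-m}(f(\zeta_0)-\theta)$.

**Proof:** We build the periods from last to first, setting all unspecified data to zero. Use the coordinates

$$r=b-y-1,\qquad s=D-y-1.$$

The requirements $b_t=0$ for $t<T$ do not affect (2)–(4) when $y\ge0$. We omit them and regard the recursion as defined on all of $\mathbb Z^2$, where it does not depend on $b$.

Set $c_T=c_{T-1}=h_{T-1}=1$. Then

$$v_{T-1}(r,s)=1[r\ge0]+1[s\ge0]-1. \tag{9}$$

Placing a period with data $c,q,k,d$ before those already constructed replaces their initial marginal value $v$ by

$$\zeta\mapsto E\min\big\{v(\zeta+d\mathbf e),\ c+q,\ \max\{c,v(\zeta+d\mathbf e-k\mathbf 1)\}\big\}. \tag{10}$$

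We always choose $c+q\le1$, so $v\le1$ everywhere. In period $T-2$, take $c=0$, $q=1$ and $k=K$. This gives $v_{T-2}(\zeta+K\mathbf 1)=\chi(\zeta)$ for $\zeta\ge-K\mathbf 1$.

Put $Z=\|\zeta_0\|_\infty$. Let $f_j$ and $\Lambda_j$ be the function and the total split size after $j$ operations. We maintain the identity

$$v(\zeta+\nu K\mathbf 1)=\beta+\gamma f_j(\zeta)\qquad\text{for }\zeta\ge(\Lambda_j-\Lambda-Z)\mathbf 1, \tag{11}$$

where $1\le\nu\le j+1$, $\beta\ge0$, $\gamma\ge4^{-j}$ and $\beta+\gamma\le1$. It holds for $j=0$ with $(\nu,\beta,\gamma)=(1,0,1)$.

For $\mathrm{Mix}(A)$, take $c=1$ and let $d$ be 0 or $A$ with equal probability. Then (10) averages $v$ over these two demands, and (11) is preserved.

For $\mathrm{Split}(k)$, take capacity $k$, $c=\beta+\gamma/2$ and $q=1-c$. If $\zeta$ lies in the new range of (11), then $\zeta$ and $\zeta-k\mathbf 1$ lie in the old range. Again (11) is preserved.

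For $\mathrm{Stretch}(\lambda,\mu)$, take capacity $K$, $c=\beta+\gamma\lambda$ and $q=\gamma(\mu-\lambda)$. For $\zeta$ in the range of (11), we have $\zeta+K\mathbf 1\ge\Lambda\mathbf 1$, so $f_j(\zeta+K\mathbf 1)=1$. At $\zeta+(\nu+1)K\mathbf 1$, the first term in (10) is therefore $\beta+\gamma\ge c+q$. The value of (10) there is

$$\min\{c+q,\max\{c,\beta+\gamma f_j(\zeta)\}\}=c+qf_{j+1}(\zeta).$$

Thus (11) holds with $(\nu+1,c,q)$ in place of $(\nu,\beta,\gamma)$.

Finally, add period 1 with $c_1=\beta+\gamma\theta$, and set

$$(b,d_1)=\zeta_0+(\nu K+1)\mathbf 1.$$

Both entries are positive. Expected cost is convex in $x_1$, and by (11) its slope on $[0,1]$ is $\gamma(\theta-f(\zeta_0))$. When $c_1=1$, the decision $x_1=0$ is optimal because $v\le1$. This proves (b) and (c).

The capacity $K$ occurs at least once. The remaining nonzero capacities are the split sizes, which sum to $\Lambda$. Together with $b,d_1=O(TK)$, this gives (a). ∎

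Demand moves only the coordinate $s$. Combined with a split, however, it lets us compare or average array entries that differ in both coordinates.

**Lemma 3:** Let $f:\mathbb Z^2\to[0,1]$ be nondecreasing, let $k,g\ge0$ be integers, and write $\zeta'=\zeta+(-k,g)$.

(a) Suppose $f$ takes only the values 0 and 1. Apply $\mathrm{Split}(k)$ and then $\mathrm{Mix}(k+g)$. A final $\mathrm{Stretch}(\frac14,\frac12)$ gives $\max\{f(\zeta),f(\zeta')\}$. A final $\mathrm{Stretch}(\frac12,\frac34)$ instead gives $\min\{f(\zeta),f(\zeta')\}$.

(b) Let $L$ be a positive integer. Suppose that, for any two points in the strip $R_1\le r\le R_2$,

$$f(r,s)>0\ \text{ and }\ \bar r+\bar s\ge r+s+L\quad\Longrightarrow\quad f(\bar r,\bar s)=1. \tag{12}$$

Apply $\mathrm{Mix}(L)$, $\mathrm{Split}(k)$, $\mathrm{Mix}(L+k+g)$ and $\mathrm{Stretch}(\frac14,\frac34)$, in this order. The result $\tilde f$ satisfies

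$$\tilde f(\zeta-L\mathbf e)=\tfrac12\big(f(\zeta)+f(\zeta')\big)\qquad\text{for }R_1+k\le r\le R_2.$$

**Proof:** In (a), the split gives $\frac12(f(\zeta)+f(\zeta-k\mathbf 1))$. The mix then gives

$$\tfrac14\big[f(\zeta-k\mathbf 1)+f(\zeta)+f(\zeta')+f(\zeta+(k+g)\mathbf e)\big].$$

Both middle terms lie between the first and the last. The bracket is thus at most 1 if both middle terms are 0, exactly 2 if they differ, and at least 3 if both are 1. This proves (a).

For (b), let $f_1,f_2,f_3$ be the results of the first three operations. In the strip, (12) implies that $f(\zeta)=0$ or $f(\zeta+L\mathbf e)=1$. In either case,

$$\min\{f_1(\zeta),\tfrac12\}=\tfrac12f(\zeta+L\mathbf e),\qquad\max\{f_1(\zeta),\tfrac12\}=\tfrac12(1+f(\zeta)).$$

For $x\ge x'$ we have

$$\min\{x,\max\{\tfrac12,x'\}\}=\min\{x,\tfrac12\}+\max\{x',\tfrac12\}-\tfrac12.$$

Hence $f_2(\zeta)=\frac12(f(\zeta+L\mathbf e)+f(\zeta-k\mathbf 1))$ in the smaller strip. There,

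$$4f_3(\zeta-L\mathbf e)=f(\zeta-L\mathbf e-k\mathbf 1)+f(\zeta)+f(\zeta')+f(\zeta+(L+k+g)\mathbf e).$$

The coordinate sum of each middle argument is at least $L$ above that of the first argument and at least $L$ below that of the last. By (12), there are three possibilities.

- The first term is positive. Then the other three equal 1.
- The last term is less than 1. Then the other three equal 0.
- The first term is 0 and the last is 1. Then the total is $1+f(\zeta)+f(\zeta')$.

In each case the final stretch gives $\frac12(f(\zeta)+f(\zeta'))$. ∎

SETH asserts that for every $\eta>0$ there is a $k$ such that $k$-SAT on $n$ variables cannot be solved in time $O(2^{(1-\eta)n})$. Subset Sum asks whether some subset of given positive integers $a_1,\dots,a_n\le\tau$ has sum $\tau$. We use two published results.

**(A)** (Abboud, Bringmann, Hermelin and Shabtay [1].) Under SETH, for every $\eta>0$ there is a $\delta>0$ such that Subset Sum cannot be solved in time $O(\tau^{1-\eta}2^{\delta n})$.

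**(B)** (Travers [13]; Fearnley and Jurdziński [7, Lemma 2].) Given nonnegative integers $a_1,\dots,a_n$ and an integer $\tau$ in binary, and quantifiers $\mathsf Q_j\in\{\exists,\forall\}$, it is PSPACE-complete to decide whether

$$\mathsf Q_1\xi_1\cdots\mathsf Q_n\xi_n\in\{0,1\}:\qquad\sum_ja_j\xi_j=\tau. \tag{13}$$

In [7], each move chooses one of two numbers. Subtracting the smaller number from both choices and from the target gives (13).

We can now state the main result.

**Proposition 3:** Assume SETH, and fix a rational $\alpha\in[0,1]$ and $\eta>0$. On elementary instances with $N\le M^\alpha$, neither of the following tasks can be performed in time $M^{1+\alpha-\eta}\cdot\mathrm{poly}$:

(a) computing $z^*$;

(b) finding an interval of length less than 1 that contains an optimal first decision.

Consequently, no algorithm finds an interval of length $\varepsilon M$ containing $x_1^*$ in time $\varepsilon^{-(1+\alpha-\eta)}\cdot\mathrm{poly}$ on all inputs with $N\le\varepsilon^{-\alpha}$. For $\alpha=0$, these statements hold with all capacities equal to zero.

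**Proof:** The consequence follows from (b) by taking $\varepsilon=1/(2M)$. We may assume $\eta<1$. Suppose that (a) or (b) can be performed in the stated time, and take a Subset Sum instance with $\tau\le\sum_ja_j$. Let $\xi_1,\dots,\xi_n$ be independent fair 0–1 variables.

*The case $\alpha>0$.* We divide each number into two digits, one for each state variable. Let $Q$ be the least power of two with $Q^{1+\alpha}\ge\tau$, and write

$$a_j=Q\ell_j+g_j,\qquad0\le g_j<Q.$$

Let $J$ be the least power of two that is at least $n\lceil\tau/Q\rceil$. Then $\sum_j\ell_j\le J\le4nQ^\alpha$. Put

$$X_j=\sum_{i\le j}\xi_i(-\ell_i,g_i).$$

There are at most $n$ pairs of nonnegative integers $(\kappa,\omega)$ with $Q\kappa+\omega=\tau$ and $\omega<nQ$. The Subset Sum instance is solvable exactly when $P\{X_n=(-\kappa,\omega)\}>0$ for one of them. Fix such a pair, and note that $\kappa\le J$.

We first construct a half-plane with one point removed. Starting from $\chi$, use the maximum in Lemma 3(a) with $k=g=2^i$ for $0\le i<\log_2J$, and then with $k=g=J+1$. The subset sums of these sizes form the set $\{0,\dots,2J\}\setminus\{J\}$. The result $\phi(r,s)$ equals 1 exactly when this set meets $[-s,r]$. Therefore

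$$\phi(r,s)=1[r+s\ge0]-1[(r,s)=(J,-J)]\qquad(0\le r\le2J). \tag{14}$$

Next, set $L=1+\sum_j(\ell_j+g_j)$ and apply Lemma 3(b) with $(k,g)=(\ell_j,g_j)$ for $j=1,\dots,n$. We claim that the function $F_j$ obtained after $j$ applications satisfies

$$F_j(\zeta-jL\mathbf e)=E\,\phi(\zeta+X_j)\qquad(\ell_1+\dots+\ell_j\le r\le2J). \tag{15}$$

This is immediate for $j=0$. By (14), the right side is 0 when $r+s<-\sum_ig_i$, and is 1 when $r+s\ge1+\sum_i\ell_i$. Thus (15) implies (12) for $F_j$ on this strip, and Lemma 3(b) gives (15) for $j+1$.

At $\zeta_0=(J+\kappa,-J-\omega-nL)$, equations (14) and (15) give

$$F_n(\zeta_0)=\pi-P\{X_n=(-\kappa,\omega)\},\qquad\pi=P\Big\{\kappa-\omega+\sum_j\xi_j(g_j-\ell_j)\ge0\Big\}. \tag{16}$$

The sum defining $\pi$ lies in a set of $L=O(nQ)$ consecutive integers. Successive convolution computes $\pi$ in time $Q(n+\log\tau)^{O(1)}$.

If $\pi=0$, this pair gives no solution. Otherwise set $\theta=\pi-2^{-n-1}$. By (16), $F_n(\zeta_0)<\theta$ if the pair gives a solution, and $F_n(\zeta_0)>\theta$ if it does not. By Lemma 2, two evaluations of $z^*$ distinguish these cases. So does one interval as in (b), since it contains 0 in the first case and not in the second.

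It remains to check the sizes. We have

$$T=O(n+\log\tau),\qquad\Lambda\le3J,\qquad\|\zeta_0\|_\infty=O(n^2Q),$$

and each mix has size $O(nQ)$. Choose $K$ to be the least power of two satisfying

$$K\ge2\Lambda+\|\zeta_0\|_\infty\qquad\text{and}\qquad K^\alpha\ge(T+1)(3J+1).$$

Lemma 2(a) gives $N\le M^\alpha$ and, since $\alpha$ is fixed, $M\le Q(n+\log\tau)^{O(1)}$. We have therefore solved Subset Sum in time

$$\big(Q^{1+\alpha-\eta}+Q\big)(n+\log\tau)^{O(1)}.$$

As $Q\le2\tau^{1/(1+\alpha)}$, this contradicts (A).

*The case $\alpha=0$.* Here we use the connection between ordering decisions and convolution quantiles from [9]. Set all capacities to zero, $d_1=0$ and $b=\sum_ja_j$. Follow period 1 by the periods for $\mathrm{Mix}(a_1),\dots,\mathrm{Mix}(a_n)$, and then by the two final periods that give (9). Thus $N=1$ and $M\le2n\tau$.

Put $S=\sum_ja_j\xi_j$. Then $u_1(y,0)=P\{S>y\}$ for $0\le y<b$, and $u_1(y,0)=-1$ for $y\ge b$. If $c_1\in(0,1)$ is not a multiple of $2^{-n}$, the unique optimal first decision is the least integer $y$ with $P\{S>y\}<c_1$.

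Task (b) identifies this integer. So do two calls to (a), since it is the slope of $-z^*$ as a function of $c_1$ between consecutive multiples of $2^{-n}$. Binary search on $c_1$ now determines $P\{S>\tau-1\}$ and $P\{S>\tau\}$ in $O(n)$ calls. Their difference is $P\{S=\tau\}$, again contradicting (A). ∎

The error terms in [3] involve expectations, and one might hope that exact integration is the only obstacle to closing the gap. Using both operations in Lemma 3(a) shows that the difficulty goes further.

**Proposition 4:** Deciding whether $x_1^*>0$ is PSPACE-complete, even for elementary instances. The task of finding an interval of length $\varepsilon MC$ containing $z^*$ has the following limits.

(a) It cannot be performed in time polynomial in the instance length and $\log(1/\varepsilon)$, even with a #P oracle, unless $\mathrm{P}^{\#\mathrm P}=\mathrm{PSPACE}$.

(b) Under SETH, there is an $\eta_0>0$ such that it cannot be performed in time $\varepsilon^{-\eta_0}\cdot\mathrm{poly}$.

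**Proof:** Membership in PSPACE follows from Proposition 1(c) after scaling the quantities to integers.

Given (13), start from $\chi$ and apply Lemma 3(a) with $k=g=a_j$ for $j=n,\dots,1$. Use the maximum when $\mathsf Q_j=\exists$ and the minimum when $\mathsf Q_j=\forall$. For any integer $S$,

$$\chi(\tau-S,S-\tau)=1[S=\tau].$$

The resulting function therefore equals 1 at $\zeta_0=(\tau,-\tau)$ if (13) is true, and 0 otherwise. Lemma 2, with $\theta=\frac12$ and $K=2\sum_ja_j+|\tau|+1$, proves hardness.

Raising $c_1$ to 1 lowers $z^*$ by at least $\frac12\,64^{-n}$ if (13) is true, and leaves it unchanged otherwise. If $\varepsilon MC<\frac14\,64^{-n}$ for both instances, their intervals are disjoint exactly when (13) is true. Such an $\varepsilon$ can be chosen with polynomial length, which proves (a).

For (b), take a Subset Sum instance and make all quantifiers existential. Then $M=O(n^2\tau)$ and $C=O(n)$, so $\varepsilon^{-1}=O(n^364^n\tau)$ suffices. Let $\delta$ be given by (A) for $\eta=\frac12$. An algorithm with $0<\eta_0<\min\{\frac12,\frac\delta6\}$ would contradict (A). ∎

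## 5. Example and Extensions

We illustrate the construction with the question whether $2\xi=\tau$ for some $\xi\in\{0,1\}$, where $\tau\in\{0,1,2\}$. With $K=6$, Lemma 2 gives the requirement $b=13+\tau$ and the following data.

| $t$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|---|---|
| $d_t$ | $13-\tau$ | 0 | 0 or 4 | 0 | 0 | 0 | 0 |
| $k_t$ | 0 | 6 | 0 | 2 | 6 | 0 | 0 |
| $c_t$ | 3/8 | 1/4 | 1 | 1/2 | 0 | 1 | 1 |
| $q_t$ | 0 | 1/4 | 0 | 1/2 | 1 | 0 | 0 |
| $h_t$ | 0 | 0 | 0 | 0 | 0 | 1 | 0 |

Put $B=\min\{b,D\}-6$. For $0\le y<13$, the recursion gives

$$v_4(y,D)=\tfrac12\big(1[y<B]+1[y<B-2]\big).$$

For $\tau=0,1,2$, the two equally likely values of $B$ are $(7,7)$, $(6,8)$ and $(5,9)$. Averaging and applying period 2 shows that the first unit produced in period 1 is worth $\frac12$, $\frac14$ and $\frac12$, respectively. The second unit is always worth $\frac14$. Since $c_1=\frac38$, the optimal first decisions are $1,0,1$, which are the answers to the three questions.

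The number of classes in Section 3 is also nearly best possible, without any complexity assumption. Apply the maximum in Lemma 3(a) to $\chi$ with $k=g=1,2,\dots,2^{m-1}$. The result is $1[r+s\ge0]$ on the strip $0\le r<2^m$. Use Lemma 2 with $\zeta_0=(2^m-1,-2^m)$. By (11), any two of the cumulative production levels $0,\dots,2^m-1$ have different values of $u_1$ at some common net inventory. A partition of cumulative production that preserves marginal values therefore needs at least $2^m$ classes. Here $T=3m+4$ and $N\le(T+1)2^m$, so the bound $TN+1$ is attained within a factor $O(T^2)$.

The quadratic lower bound requires both the cumulative requirement and varying capacity. If all $b_t=0$, one class contains every $y\ge0$. If capacity is stationary, then $N\le T+1$. In either case, the proof of Proposition 1 solves integral instances in time $M\cdot\mathrm{poly}$, or in polynomial time with a #P oracle.

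There is a related limit on the aggregation of periods. An aggregate of the form (1) with logarithmically many periods has polynomially many capacity sums. The proof of Proposition 1(b) still applies when its demands are given implicitly as nonnegative weighted sums of disjoint groups of original demands. Consider any procedure that, in polynomial time, forms such aggregates and combines their exact values with exact expectations of polynomial-time error terms. By Proposition 4, it cannot always recover $z^*$ unless $\mathrm P^{\#\mathrm P}=\mathrm{PSPACE}$.

The lower bounds also hold for the multi-product problems proposed in [3], since these include the single-product case. We do not claim the upper bounds for several products.

## 6. Conclusions

For independent, finitely supported demands, cumulative production in Birge's model can be aggregated exactly according to sums of capacities. This gives arbitrarily narrow bounds on the optimal value and the first production decision. Under SETH, the resulting exponents are optimal for computing the value exactly and for bounding the first decision. They range from one with stationary capacity to two with arbitrary capacities.

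Two questions remain. For approximate bounds on the value, we have shown only that the best exponent of $\varepsilon^{-1}$ is at most two and, under SETH, positive. Our hard instances also use production and overtime costs that vary with time, and we have not determined the complexity when those costs are stationary.
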